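# Channel Capacity and the Cost of Approximating the Flexibility Index of Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The effort needed to bracket the flexibility index between two bounds of ratio $\rho<1$ is studied. The systems considered are linear in the controls and quadratic in $n$ uncertain parameters, with non-negative Hessian diagonals and symmetric expected deviations. The effort is governed by the capacity $C(\rho)$ of a channel that flips a bit with probability $(1-\rho)/2$. For every $\varepsilon>0$, a deterministic algorithm finds the bounds by checking $2^{(1+\varepsilon)C(\rho)n}n^{O(1)}$ vertex directions, or by solving polynomially many mixed-integer linear programs with $(1+\varepsilon)C(\rho)n+O(1)$ binary variables. Conversely, a randomized reduction converts any mixed-integer linear feasibility problem with $p$ binary variables into a bracketing problem with about $p/C(\rho)$ parameters, in time $2^{\varepsilon p}$ times a quasi-polynomial factor. For every fixed $\rho$, the exponent $C(\rho)$ is therefore optimal unless exhaustive search for circuit satisfiability can be improved exponentially. In polynomial time, a ratio of order $\sqrt{\log n/n}$ is attained. The ratio $n^{-1/2+\varepsilon}$ is NP-hard, and the order $\sqrt{\log n/n}$ is optimal under a standard assumption of parameterized complexity.

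**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, quadratic systems, vertex directions, approximation, channel capacity

## Introduction

The flexibility index of Swaney and Grossmann [1] measures how far the uncertain parameters of a process can move before no control action keeps it feasible. For a fixed design with controls $z$, uncertain parameters $\theta\in\mathbb R^n$ and inequalities $f_j\le0$, $j\in J$, the feasible region is

$$R=\{\theta \mid \exists z:\ f_j(z,\theta)\le 0,\ \forall j\in J\}\tag{1}$$

Given a nominal point $\theta^N$ and expected deviations $\Delta\theta^\pm$, the index is

$$F=\sup\{\delta\ge0\mid T(\delta)\subseteq R\},\qquad T(\delta)=\{\theta\mid \theta^N-\delta\Delta\theta^-\le\theta\le\theta^N+\delta\Delta\theta^+\}\tag{2}$$

Methods for computing $F$ include vertex enumeration [2], the active-set strategy [3] and global optimization [4]. Zhang et al. [5] used duality to obtain a mixed-integer linear program (MILP) for linear systems. Jiang, Chen and Grossmann [6] treated quadratic systems whose Hessians have non-negative diagonals. They showed that a critical point lies at a vertex, although $R$ may be nonconvex, and gave an iterative algorithm whose master problem is an MILP with $n$ binary variables. That algorithm still searches implicitly over all $2^n$ vertices. This raises the question of how much of the search is necessary when rigorous bounds of a prescribed ratio are sufficient.

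The closest earlier results concern convex regions accessed through an oracle. By the work of Brieden et al. [7] and Khot and Naor [8], the best approximation factor for a largest inscribed cube, in randomized polynomial time, is of order $\sqrt{n/\log n}$. Eisenbrand et al. [9] extended this to zonotopes, and gave a sampling trade-off with an unspecified constant in the exponent. These algorithms rely on convexity, and oracle lower bounds do not apply to algorithms that can read the inequalities. Hardness of approximation is known for related explicit problems such as matrix norms [10]. Exact trade-offs between ratio and exponential time were obtained by Esmer et al. [11] for subset problems, again in an oracle model.

In this work, the question is answered for the systems of Jiang et al. with symmetric deviations. Bracketing $F$ within the ratio $\rho$ is shown to correspond, by reductions in both directions, to an MILP with about $C(\rho)n$ binary variables, where

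$$C(\rho)=\frac{1+\rho}{2}\log_2(1+\rho)+\frac{1-\rho}{2}\log_2(1-\rho)\tag{3}$$

is the capacity of the binary symmetric channel. For example, bounds within a factor of two require about $2^{0.189n}$ vertex directions. Under two complexity hypotheses stated below, we obtain the optimal exponent for every fixed ratio and the optimal order of the ratio in polynomial time.

Several tools are borrowed. Selecting among random candidates to imitate a channel is the idea of the reverse Shannon theorem [12], and blockwise covering codes were used for satisfiability by Dantsin et al. [13]. The derandomization uses a theorem of Diakonikolas et al. [14]. The converse uses random codes for list decoding [15]. It also adapts the evaluation of circuits by locally consistent distributions, due to Kalai, Raz and Rothblum [16] and applied to linear programming by Kalai, Raz and Regev [17].

The next section states the problem and the results. The algorithm and the converse are developed in the two sections after it, followed by examples and conclusions. Two longer proofs are given in the appendices.

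## Problem statement

A *quadratic system* consists of inequalities with rational data,

$$f_j(z,\theta)=\theta^TQ_j\theta+a_j^T\theta+b_j^Tz+c_j\le0,\qquad\forall j\in J\tag{4}$$

in which every diagonal element $q_{jii}$ of every $Q_j$ is non-negative. The numbers of controls and inequalities are arbitrary. We assume that $n\ge2$, that the nominal point is feasible, and that $\Delta\theta^+=\Delta\theta^->0$. After shifting and scaling, $T(\delta)=[-\delta,\delta]^n$, and the vertex directions are the vectors $s\in\{\pm1\}^n$. The region $R$ is closed, so an infeasible point in $T(\delta)$ implies $F<\delta$.

For $0<\rho<1$, a *$\rho$-estimate* is a value $F^U$, possibly $0$ or $\infty$, such that

$$\rho F^U\le F\le F^U\tag{5}$$

The symbol $L$ denotes the encoding length of the input under discussion, including $\rho$. It is at least 2 and at least the number of variables.

We use the expansion $C(\rho)\ln2=\sum_{i\ge1}\rho^{2i}/(2i(2i-1))$. It shows that $C$ is convex and increasing with $C(1)=1$, that $C(\rho)/\rho^2$ extends continuously to $[0,1]$, and that

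$$\frac{\rho^2}{2\ln2}\le C(\rho)\le\rho^2\tag{6}$$

For fixed $s\in\{\pm1\}^w$ and uniformly random $u\in\{\pm1\}^w$, the Chernoff bound reads

$$\Pr\left[u^Ts\ge\rho w\right]\le2^{-C(\rho)w}\tag{7}$$

The main result uses no complexity hypothesis.

**Theorem 1.** For every $\varepsilon>0$ there is a constant $K$ such that the following hold for all rational $\rho\in(0,1)$.

(a) A $\rho$-estimate for a quadratic system can be computed deterministically in time $2^{(1+\varepsilon)C(\rho)n}L^K$. It can also be computed in time $L^K$ plus the solution of at most $L^K$ MILP feasibility problems, each with at most $(1+\varepsilon)C(\rho)n+K$ binary variables.

(b) Consider an MILP feasibility problem with $p$ binary variables and any number of continuous variables. A randomized algorithm builds from it, in time $2^{\varepsilon p}(L/\rho)^{K\log L}$, a quadratic system with zero diagonals and
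$$C(\rho)\,n\le(1+\varepsilon)p+K$$
If the MILP is feasible, then $F<\rho$. Otherwise, $F\ge1$ with probability at least $15/16$.

The optimality statements use the following hypotheses.

**(H1)** For every $\varepsilon>0$ there is a $c$ such that no bounded-error randomized algorithm decides the satisfiability of circuits with $p$ inputs and $p^c$ gates in time $O(2^{(1-\varepsilon)p})$.

**(H2)** There is no constant $c$ such that, for every fixed $k$, the existence of a dominating set of size $k$ in a graph with $N$ nodes can be decided in time $O(N^c)$.

Hypothesis (H2) is the nonuniform version of FPT $\ne$ W[2] [18]. The exponential time hypothesis, which was recently refuted (see [19]), is not used. Its refutation concerns formulas of bounded clause width and, to our knowledge, leaves (H1) and (H2) open.

**Corollary 1.** Fix a rational $\rho\in(0,1)$, and let $\beta\ge0$ and $\varepsilon>0$.

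(a) If MILP feasibility can be decided in time $2^{\beta p}L^{O(1)}$, then $\rho$-estimates can be computed in time $2^{(\beta+\varepsilon)C(\rho)n}L^{O(1)}$.

(b) If $\rho$-estimates can be computed in time $2^{\beta C(\rho)n}L^{O(1)}$, then MILP feasibility can be decided with bounded error in time $2^{(\beta+\varepsilon)p}L^{O(\log L)}$.

(c) Under (H1), the infimum of the numbers $x$ for which $\rho$-estimates can be computed in time $2^{xn}L^{O(1)}$ is exactly $C(\rho)$.

**Theorem 2.** For quadratic systems, the following hold.

(a) For every constant $\kappa>0$, a $\rho$-estimate with $\rho=\min\{1/2,\ \kappa\sqrt{\log n/n}\}$ can be computed in deterministic polynomial time.

(b) For every $\varepsilon\in(0,1/2)$, computing an $n^{-1/2+\varepsilon}$-estimate is NP-hard.

(c) Under (H2), no deterministic polynomial-time algorithm computes $\rho(n)$-estimates with $\rho(n)\big/\sqrt{\log n/n}\to\infty$.

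## New algorithm for bracketing the flexibility index

### Basic idea

Take a vertex direction $\sigma$ and flip each sign independently with probability $(1-\rho)/2$. The resulting random vertex has mean $\rho\sigma$, and the mean of each bilinear term is its value at $\rho\sigma$. Feasibility at the vertices of the large box therefore implies feasibility in the small box, by averaging the controls. Only first and second moments enter this argument, so a much smaller set of vertices can serve.

Call $S\subseteq\{\pm1\}^n$ a *$\rho$-design* if, for every $x\in T(\rho)$, there is a random vector $s$ with values in $S$ such that

$$\mathbb E\,s_i=x_i,\qquad \mathbb E\,s_is_{i'}=x_ix_{i'}\quad(i\ne i')\tag{8}$$

**Proposition 1.** Let $S$ be a $\rho$-design, $0<\rho\le1$. If $\delta s\in R$ for all $s\in S$, then $F\ge\rho\delta$. Moreover, $|S|\ge2^{C(\rho)n}$.

*Proof.* Let $z_s$ be a feasible control at $\delta s$. Given $x\in T(\rho)$, take $s$ as in Eq. (8) and put $z=\mathbb E\,z_s$. Then

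$$f_j(z,\delta x)=\mathbb E\,f_j(z_s,\delta s)-\delta^2\sum_iq_{jii}(1-x_i^2)\le0$$

For the size bound, take $x=\rho\sigma$ with $\sigma\in\{\pm1\}^n$. Since $\mathbb E\,\sigma^Ts=\rho n$, some $s\in S$ has $\sigma^Ts\ge\rho n$. By Eq. (7), one $s$ satisfies this for at most a fraction $2^{-C(\rho)n}$ of all $\sigma$. ■

The set of all vertices is a 1-design, as is seen by taking independent coordinates. This recovers the vertex property of Jiang et al. [6].

### Vertex directions

We now construct designs that nearly attain the size bound. The parameters are divided into blocks, and each block is selected from a table with a constant number of rows. A random sign vector is called *$t$-wise independent* if any set of at most $t$ of its coordinates is uniformly distributed.

**Proposition 2.** Fix $\varepsilon>0$ and $\rho_0<1$. There are positive integers $A,m,t$ with $m\le(1+\varepsilon)(A-1)$ that have the following property. Let $0<\rho\le\rho_0$ and $wC(\rho)\le A$. Let $Y_1,\dots,Y_M$, with $M=2^m$, be independent random vectors in $\{\pm1\}^w$, each of them $t$-wise independent. Then, for every $x\in[-\rho,\rho]^w$, there is a randomized rule that inspects these vectors and selects one of them so that the selected vector satisfies Eq. (8).

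*Proof.* See Appendix A.

**Proposition 3.** For every $\varepsilon>0$ there is a constant $K$ such that, for all $n$ and rational $\rho\in(0,1)$, there is a $\rho$-design

$$S=\{s_\omega(y)\mid\omega\in\Omega,\ y\in\{0,1\}^p\},\qquad|\Omega|\le n^K,\qquad p\le(1+\varepsilon)C(\rho)n+K\tag{9}$$

Each block of $s_\omega(y)$ is read from a table, using its own group of at most $K$ bits of $y$ as the row number. All the tables can be computed in polynomial time.

*Proof.* Fix a rational $\rho_0<1$ with $C(\rho_0)\ge1/(1+\varepsilon)$. If $\rho>\rho_0$, take all vertices, with $p=n$ and blocks of one coordinate.

Otherwise, take $A,m,t,M$ from Proposition 2. Choose an integer $w$ with $A-1\le wC(\rho)\le A$. A numerical approximation of $C(\rho)$ suffices for this choice, since $C(\rho)\le C(\rho_0)<1$. Divide the coordinates into $\lceil n/w\rceil$ blocks of length at most $w$. Then

$$p=m\lceil n/w\rceil\le(1+\varepsilon)C(\rho)n+m$$

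Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|<2n$. Let $\xi_1,\dots,\xi_n$ be distinct elements of $\mathbb F$, and let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often. A seed $\omega$ consists of polynomials $U_\alpha,V_\alpha$ over $\mathbb F$ of degree less than $t$, for $\alpha=1,\dots,M$. There are at most $(2n)^{2Mt}$ seeds. Row $\alpha$ of the table of block $h$ has the entries

$$\chi\big(U_\alpha(\xi_i)+\xi_hV_\alpha(\xi_i)\big),\qquad i\text{ in block }h\tag{10}$$

Let the seed be uniformly random. For $h\ne h'$, the $2M$ polynomials $U_\alpha+\xi_hV_\alpha$ and $U_\alpha+\xi_{h'}V_\alpha$ are independent and uniform. By interpolation, each table satisfies the assumptions of Proposition 2, and any two tables are independent.

Given $x\in T(\rho)$, apply the selection rule in each block, with independent internal randomness. Equation (8) holds within a block by Proposition 2, and across two blocks by independence. ■

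### Subproblem and master problem

We say that $\delta$ *passes* if $\delta s\in R$ for all $s\in S$. For one direction $s$, the subproblem is the linear feasibility problem $f_j(z,\delta s)\le0$, $j\in J$.

Alternatively, all the directions that share a seed can be tested together. By Farkas' lemma, one of them is infeasible if and only if the following master problem has a positive optimum:

$$\begin{aligned}\max_{y,\lambda}\ &\sum_j\lambda_jf_j\big(0,\delta s_\omega(y)\big)\\ \text{s.t. }&\sum_j\lambda_jb_j=0,\quad\sum_j\lambda_j\le1,\quad\lambda\ge0,\quad y\in\{0,1\}^p\end{aligned}\tag{M}$$

Problem (M) can be written as an MILP in which only $y$ is binary. Let $y^h$ be the group of bits of block $h$, and let $Y_{\alpha i}$ be the table entry in the row with binary number $\alpha$. The constraints

$$|s_i-Y_{\alpha i}|\le2\|y^h-\alpha\|_1,\qquad\forall\alpha,\ i\text{ in block }h$$

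are linear in $s$ and binary $y$, and they force $s=s_\omega(y)$. The objective then involves products of $\lambda_j\in[0,1]$ with at most two of the 0–1 quantities $(1+s_i)/2$. Such products have exact linearizations [20].

For fixed $y$, problem (M) is a linear program of polynomial encoding length. A positive optimum is therefore at least an explicit number of polynomial encoding length [21]. Requiring the objective to reach this number gives an MILP feasibility problem.

### Algorithm

An integer $B=2^{L^{O(1)}}$ can be computed such that $F$ is $0$, is $\infty$, or lies in $[1/B,B]$. Indeed, $R$ is described by the inequalities $\sum_j\lambda_jf_j(0,\theta)\le0$, where $\lambda$ ranges over the extreme rays of $\{\lambda\ge0\mid\sum_j\lambda_jb_j=0\}$. These rays have generators of polynomial encoding length [21]. By the vertex property, a finite positive $F$ is a root of a nonzero polynomial $\delta\mapsto\sum_j\lambda_jf_j(0,\delta s)$. Cauchy's bound on roots gives $B$.

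The procedure is as follows.

**Step 1:** Set $\rho'=\rho+(1-\rho)/n^2$, and construct the $\rho'$-design of Proposition 3.

**Step 2:** Set $\delta^L=1/B$ and $\delta^U=2B/\rho$. If $\delta^L$ fails, return $0$. If $\delta^U$ passes, return $\infty$.

**Step 3:** Test $\delta=(\delta^L+\delta^U)/2$. If it passes, set $\delta^L=\delta$. Otherwise, set $\delta^U=\delta$.

**Step 4:** If $\rho\delta^U\le\rho'\delta^L$, return $F^U=\delta^U$. Otherwise, repeat Step 3.

**Proof of Theorems 1(a) and 2(a).** A failed test gives $F<\delta$, and a passed test gives $F\ge\rho'\delta$ by Proposition 1. Step 2 is therefore correct. Afterwards, $\rho'\delta^L\le F<\delta^U$ always holds, whether or not the test is monotone in $\delta$. The returned value satisfies Eq. (5).

The algorithm stops at the latest when $\delta^U-\delta^L\le(\rho'-\rho)/B$, which takes polynomially many tests. Let $H$ be the binary entropy function, which satisfies $H(x)\le2\sqrt x$. By convexity,

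$$C(\rho')-C(\rho)\le C(1)-C(1-n^{-2})=H\big(1/(2n^2)\big)\le2/n$$

Replacing $\rho$ by $\rho'$ thus changes the bound on $p$ in Eq. (9) only by a constant. Each test requires $|\Omega|2^p$ subproblems or $|\Omega|$ master problems. This proves Theorem 1(a).

For Theorem 2(a), apply this result with a rational ratio $\hat\rho$ between $\rho$ and $3\rho/2$. By Eq. (6), $C(\hat\rho)n=O(\log n)$. ■

## Limits on the accuracy of any algorithm

### Basic idea

The converse uses the same channel to transmit information. A candidate solution of a hard problem is encoded as a vertex of $T(\rho)$, and the system is built so that this point is infeasible when the candidate is a true solution.

To recognize the encoded point, one would like to use a concave penalty, but its negative diagonal is not allowed in Eq. (4). However, the square of an average of many parameters has a very small diagonal. Removing that diagonal produces an admissible function and changes the penalty only slightly on $T(1)$.

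### Encoding by uncertain parameters

Fix $\rho$, a finite set $\mathcal A$ of messages, and $0<\eta\le1$. An *$(\eta,\ell)$-encoder of length $w$* assigns to each $\alpha\in\mathcal A$ a vector $u_\alpha\in\{\pm1\}^w$ and a quadratic function $g_\alpha$ with zero diagonal, such that:

1. $g_\alpha(0)\le0<g_\alpha(\rho u_\alpha)$.
2. $g_\alpha(s)\le\eta$ for all $s\in\{\pm1\}^w$.
3. For each $s\in\{\pm1\}^w$, all but at most $\ell$ messages satisfy $g_\alpha(s)\le-1$.

**Proposition 4.** (a) For $|\mathcal A|=N\ge2$, an $(\eta,1)$-encoder of length $w=O(\log N/(\eta\rho^2))$ can be constructed deterministically.

(b) Let $\varepsilon>0$ and $N=|\mathcal A|=2^{p'}$, where $p'$ is at least a constant $p_0(\varepsilon,\eta)$. With probability at least $15/16$, a random construction gives an $(\eta,w)$-encoder of length $w$, where $C(\rho)w\le(1+\varepsilon)p'+2$.

Both constructions take time polynomial in $N$, $w$ and the encoding length of $\rho$.

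*Proof.* Divide $w=dr$ coordinates into groups $G_1,\dots,G_d$ of size $r$. For a rational $\gamma\in(0,1)$, define

$$D_\alpha(\theta)^2=\frac1d\sum_{e=1}^d\Big(\frac1{\rho r}\sum_{i\in G_e}u_{\alpha i}\theta_i-1\Big)^2,\qquad g_\alpha(\theta)=\frac2{\gamma^2}\Big(\frac{\|\theta\|_2^2}{d\rho^2r^2}-D_\alpha(\theta)^2\Big)\tag{11}$$

The terms $\theta_i^2$ cancel in $g_\alpha$. Condition 1 follows from $D_\alpha(0)=1$ and $D_\alpha(\rho u_\alpha)=0$. Suppose that

$$\rho^2r\ge\frac{2}{\gamma^2\eta}\tag{12}$$

Then $g_\alpha(s)\le\eta-2D_\alpha(s)^2/\gamma^2$ at every vertex $s$. This gives condition 2, and it gives $g_\alpha(s)\le-1$ whenever $D_\alpha(s)\ge\gamma$. It remains to count the messages with $D_\alpha(s)<\gamma$.

(a) Take $\gamma=1/2$, $r=\lceil8/(\eta\rho^2)\rceil$ and $d=\lceil6\log_2N\rceil$. Choose vectors $v_\alpha\in\{\pm1\}^d$ greedily so that any two differ in at least $d/4$ positions. This is possible by Eq. (7), since $C(1/2)>1/6$. Let $u_\alpha$ repeat the $e$th entry of $v_\alpha$ throughout $G_e$.

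Then $D_\alpha(\theta)=\|\bar\theta-v_\alpha\|_2/\sqrt d$, where $\bar\theta_e=\sum_{i\in G_e}\theta_i/(\rho r)$. Distinct vectors $v_\alpha$ are at distance at least $\sqrt d$. Hence at most one message has $D_\alpha(\theta)<1/2$.

(b) Take $d=1$ and $r=w$, with $(1+\varepsilon)p'\le C(\rho)w\le(1+\varepsilon)p'+2$. The function $C(\rho)/\rho^2$ is positive and uniformly continuous on $[0,1]$. We can therefore choose $\gamma$, depending only on $\varepsilon$, so that

$$C\big((1-\gamma)\rho\big)\,w\ge(1+\varepsilon/2)p'$$

By Eq. (6), $\rho^2w\ge p'$, so Eq. (12) holds when $p_0$ is large enough.

Choose the $u_\alpha$ independently and uniformly. The event $D_\alpha(s)<\gamma$ implies $u_\alpha^Ts>(1-\gamma)\rho w$, and has probability at most $2^{-(1+\varepsilon/2)p'}$ by Eq. (7). The probability that some $s$ has $w$ such messages is at most

$$2^w\,2^{p'w}\,2^{-(1+\varepsilon/2)p'w}\le2^{-w}\le1/16$$

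provided that $p_0\ge\max\{4,4/\varepsilon\}$. ■

### Construction of the system

Let $\Pi$ be a polytope whose points are tuples $\pi=(\pi_1,\dots,\pi_k)$ of probability distributions on $\mathcal A$. Suppose that it is given in the form

$$\Pi=\{\pi\mid\exists v:\ E\pi+E'v\le e\}$$

Call $\Pi$ *$\ell$-spread* if, for every $\pi\in\Pi$ and all sets $\mathcal L_1,\dots,\mathcal L_k\subseteq\mathcal A$ of size at most $\ell$,

$$\sum_{h=1}^k\pi_h(\mathcal A\setminus\mathcal L_h)\ge\frac12\tag{13}$$

Given an encoder of length $w$, divide $n=kw$ parameters into blocks $\theta^1,\dots,\theta^k$. Let $g(\theta)$ be the vector with entries $g_\alpha(\theta^h)$, indexed in the same way as $\pi$. Consider the system

$$E^Tz=g(\theta),\qquad E'^Tz=0,\qquad e^Tz\le0,\qquad z\ge0\tag{14}$$

When each equation is written as two inequalities, this has the form of Eq. (4) with zero diagonals.

**Proposition 5.** Let $\Pi$ be nonempty, and use a $(1/(2k),\ell)$-encoder. Then the nominal point of system (14) is feasible. If $\Pi$ contains a tuple of point masses, then $F<\rho$. If $\Pi$ is $\ell$-spread, then $F\ge1$.

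*Proof.* By linear programming duality, $\theta\in R$ if and only if

$$\max_{\pi\in\Pi}\ \sum_h\sum_\alpha\pi_h(\alpha)\,g_\alpha(\theta^h)\le0\tag{15}$$

Condition 1 gives $0\in R$. If $\Pi$ contains the point masses at $\alpha_1,\dots,\alpha_k$, the same condition shows that $\rho(u_{\alpha_1},\dots,u_{\alpha_k})$ violates Eq. (15). Hence $F<\rho$.

Now let $\Pi$ be $\ell$-spread, and let $s$ be a vertex of $T(1)$. Take $\mathcal L_h=\{\alpha\mid g_\alpha(s^h)>-1\}$. By conditions 2 and 3 and Eq. (13), the sum in Eq. (15) is at most $k/(2k)-1/2=0$. All vertices are feasible, so $F\ge1$ by Proposition 1. ■

If $\Pi$ is empty, which one linear program detects, we replace system (14) by the single inequality $-1\le0$, for which $F=\infty$. A $\rho$-estimate always separates the two outcomes, since $F<\rho$ implies $F^U<1$, while $F\ge1$ implies $F^U\ge1$.

The usual linear relaxation of a circuit cannot serve as $\Pi$, because its error can double at each gate. The next proposition avoids this loss.

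**Proposition 6.** Consider a circuit of NAND gates with $W$ wires, whose input consists of $k$ messages from $\mathcal A=\{0,1\}^{p'}$, and let $\ell\ge1$ be an integer. A polytope $\Pi$ with the following properties can be constructed in time polynomial in $2^{p'}(W\ell^k)^{k+\log W}$. It contains the point masses of every accepted input, and it is $\ell$-spread if no input is accepted.

*Proof.* See Appendix B.

### Exponential time

**Proof of Theorem 1(b).** Once the binary variables are fixed, feasibility of the MILP is decidable in polynomial time. We can therefore construct a circuit with $p$ inputs and $L^{O(1)}$ wires that accepts exactly the feasible binary vectors.

Let $k$ be a constant, to be chosen below. Put $\eta=1/(2k)$ and $p'=\max\{\lceil p/k\rceil,p_0(\varepsilon,\eta)\}$, and add unused inputs so that there are $kp'$ in total. Apply Proposition 4(b), Proposition 6 with $\ell=w$, and Proposition 5. The resulting system has the required flexibility index, and

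$$C(\rho)n=kC(\rho)w\le k\big((1+\varepsilon)p'+2\big)\le(1+\varepsilon)p+K$$

By Eq. (6), $w=O(L/\rho^2)$. The total time is thus $2^{c_0p'}(L/\rho)^{O(\log L)}$, where $c_0$ is an absolute constant and the other constants depend only on $k$ and $\varepsilon$. Taking $k\ge c_0/\varepsilon$ completes the proof. ■

**Proof of Corollary 1.** Parts (a) and (b) follow from the corresponding parts of Theorem 1, applied with a sufficiently small $\varepsilon'$. In particular, if the algorithm in (b) has the polynomial factor $L^c$, the resulting exponent is $(\beta(1+\varepsilon')+c\varepsilon')p+O(\log^2L)$.

For (c), Theorem 1(a) gives the upper bound. Circuit satisfiability is an MILP feasibility problem in which only the inputs are binary. Indeed, the output $x\in[0,1]$ of a NAND gate with inputs $x',x''$ is forced by $x\ge1-x'$, $x\ge1-x''$ and $x\le2-x'-x''$. Part (b) with $\beta<1$ would therefore contradict (H1). ■

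### Polynomial time

**Proof of Theorem 2(b) and (c).** Consider a graph with $N\ge2$ nodes and an integer $k\le N$. Let $\mathcal A$ be the set of nodes, and let $\mathcal N(v)$ consist of $v$ and its neighbors. Define $\Pi$ by

$$\sum_{h=1}^k\pi_h\big(\mathcal N(v)\big)\ge1,\qquad\forall v\in\mathcal A\tag{16}$$

A dominating set of size $k$ gives a tuple of point masses in $\Pi$. If there is no such set, then any $k$ sets of size at most one all miss some $\mathcal N(v)$. In that case Eq. (16) shows that $\Pi$ is 1-spread.

By Propositions 4(a) and 5, the dominating set problem is decided by a $\rho$-estimate for a system with at most

$$K_0k^2\log N/\rho^2\tag{17}$$

parameters, where $K_0$ is an absolute constant. Unused parameters can be added to reach any larger $n$. In both cases below, $\rho$ can be chosen with $O(\log n)$ bits, so the construction takes time polynomial in $N$ and $n$.

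For (b), let $n$ be a fixed power of $N$ with $n^{2\varepsilon}\ge4K_0N^2\log N$. Choose a rational $\rho$ between $\tfrac12n^{-1/2+\varepsilon}$ and $n^{-1/2+\varepsilon}$. Then expression (17) is at most $n$, and an $n^{-1/2+\varepsilon}$-estimate is also a $\rho$-estimate. The claim follows because the dominating set problem is NP-hard.

For (c), take $n=N$ and a rational $\rho$ with $1\le\rho^2N/(K_0k^2\log N)\le4$. For each fixed $k$ and all large $N$, we have $\rho\le\rho(N)$. The assumed algorithm would then decide the problem in time $O(N^c)$, with $c$ independent of $k$. This contradicts (H2). ■

The condition on the diagonals is essential for any guarantee. If negative diagonals are allowed, take $r=1$, $\rho=1/2$ and $g_\alpha=\eta-8D_\alpha^2$ in Proposition 4(a). Condition 1 still holds, and conditions 2 and 3 now hold at every point of $\mathbb R^w$. The same reduction gives $F<1/2$ if a dominating set exists and $F=\infty$ otherwise. For general Hessians, it is thus NP-hard even to decide whether $F$ is finite.

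## Illustrative examples

### Number of binary variables

The unit commitment example of Jiang et al. [6] has 240 uncertain parameters. Table 1 lists the leading term $C(\rho)n$ for this size. The entries are evaluations of Eq. (3), not computational results. They omit the overhead of Proposition 3, whose constants are large.

**Table 1. Leading term in the number of binary variables**

| Ratio $\rho$ | 1 | 0.99 | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|---|
| $C(\rho)$ | 1 | 0.955 | 0.714 | 0.456 | 0.189 | 0.046 | 0.007 |
| $240\,C(\rho)$ | 240 | 229.1 | 171.3 | 109.5 | 45.3 | 10.9 | 1.7 |

### Fractional factorial designs

For $\rho=1/\sqrt n$, there is a design with small constants. Let $S$ be an orthogonal array of strength four, so that every product of one to four distinct coordinates has mean zero over $S$. Assign to each row $s$ the weight

$$\frac1{|S|}\Big(1+x^Ts+\sum_{i<i'}x_ix_{i'}s_is_{i'}\Big)=\frac{(1+x^Ts)^2+1-\|x\|_2^2}{2|S|}\tag{18}$$

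By orthogonality, the weights sum to one and satisfy Eq. (8). They are non-negative when $\|x\|_2\le1$, so $S$ is a $1/\sqrt n$-design. Through Proposition 1, Eq. (18) also gives an explicit quadratic control law.

Such arrays exist with $4^m$ rows for $n\le2^m-1$ and $m\ge3$ [22]. The largest process network in [6] has $n=31$. For any quadratic system of that size, 1024 linear programs either prove $F<\delta$ or certify $F\ge0.179\,\delta$, whereas the box has $2^{31}$ vertices.

## Conclusions

For quadratic systems with non-negative Hessian diagonals, linear controls and symmetric deviations, bounds of ratio $\rho$ on the flexibility index can be obtained with about $C(\rho)n$ binary variables. The vertex directions used do not depend on the process. Conversely, an arbitrary MILP with about that many binary variables can be encoded in the bracketing problem. The exponent $C(\rho)$ is optimal for every fixed ratio under (H1), and the polynomial-time order $\sqrt{\log n/n}$ is optimal under (H2).

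Two extensions are immediate. By Jensen's inequality, Proposition 1 remains valid when terms that are jointly convex in $(z,\theta)$ are added to Eq. (4). Also, suppose that the positive and negative deviations of each parameter differ by at most a factor $\kappa$. Using the larger deviation on both sides gives an index $F'$ with $F'\le F\le\kappa F'$, so the order in Theorem 2 is unchanged for bounded $\kappa$.

The exact exponent for asymmetric deviations is not determined here. The lower bounds use bilinear terms and make no claim about linear systems. Finally, the systems built in Theorem 1(b) may have exponentially many inequalities, with an arbitrarily small exponent. Whether $C(\rho)$ remains optimal for systems of size polynomial in $n$ is left open.

## Notation

- $\mathcal A$ = set of messages
- $C(\rho)$ = channel capacity, Eq. (3)
- $F$, $F^U$ = flexibility index and its estimate
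- $g_\alpha$, $u_\alpha$ = quadratic function and sign vector of message $\alpha$
- $K$ = constant depending only on $\varepsilon$
- $L$ = encoding length of the input
- $n$, $p$ = numbers of uncertain parameters and binary variables
- $R$, $T(\delta)$ = feasible region and box of uncertain parameters
- $S$, $s$ = design and vertex direction
- $w$ = block length
- $z$, $\theta$ = control variables and uncertain parameters
- $\Pi$ = polytope of tuples of distributions
- $\rho$ = ratio of the lower bound to the upper bound

Other symbols introduced in an appendix are local to it.

## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31(4):621-630.
2. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part II. *AIChE J.* 1985;31(4):631-641.
3. Grossmann IE, Floudas CA. Active constraint strategy for flexibility analysis in chemical processes. *Comput Chem Eng.* 1987;11(6):675-693.
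4. Floudas CA, Gümüş ZH, Ierapetritou MG. Global optimization in design under uncertainty: Feasibility test and flexibility index problems. *Ind Eng Chem Res.* 2001;40(20):4267-4282.
5. Zhang Q, Grossmann IE, Lima RM. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62(9):3109-3123.
6. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64(7):2486-2499.
7. Brieden A, Gritzmann P, Kannan R, Klee V, Lovász L, Simonovits M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika.* 2001;48:63-105.
8. Khot S, Naor A. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J Comput.* 2008;38(4):1448-1463.
9. Eisenbrand F, Rothvoss T, Russo M, Skorupinski R. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.
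10. Bhaskara A, Vijayaraghavan A. Approximating matrix $p$-norms. *Proc. SODA.* 2011.
11. Esmer BC, Kulik A, Marx D, Neuen D, Sharma R. Optimally repurposing existing algorithms to obtain exponential-time approximations. *Proc. SODA.* 2024.
12. Bennett CH, Shor PW, Smolin JA, Thapliyal AV. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans Inf Theory.* 2002;48(10):2637-2655.
13. Dantsin E, Goerdt A, Hirsch EA, Kannan R, Kleinberg J, Papadimitriou C, Raghavan P, Schöning U. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theor Comput Sci.* 2002;289(1):69-83.
14. Diakonikolas I, Kane DM, Nelson J. Bounded independence fools degree-2 threshold functions. *Proc. FOCS.* 2010. arXiv:0911.3389.
15. Elias P. Error-correcting codes for list decoding. *IEEE Trans Inf Theory.* 1991;37(1):5-12.
16. Kalai YT, Raz R, Rothblum RD. How to delegate computations: The power of no-signaling proofs. *Proc. STOC.* 2014.
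17. Kalai YT, Raz R, Regev O. On the space complexity of linear programming with preprocessing. *Proc. ITCS.* 2016.
18. Downey RG, Fellows MR. Fixed-parameter tractability and completeness I: Basic results. *SIAM J Comput.* 1995;24(4):873-921.
19. MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J. ETH is dead, long live SH. arXiv:2611.02650, 2026.
20. Glover F. Improved linear integer programming formulations of nonlinear integer problems. *Manage Sci.* 1975;22(4):455-460.
21. Schrijver A. *Theory of Linear and Integer Programming.* Wiley; 1986.
22. Hedayat AS, Sloane NJA, Stufken J. *Orthogonal Arrays: Theory and Applications.* Springer; 1999.
23. O'Donnell R. *Analysis of Boolean Functions.* Cambridge University Press; 2014.

## Appendix A: Proof of Proposition 2

Two published facts about a polynomial $g$ of degree at most two are used.

- *Hypercontractivity* [23, Theorem 10.21]. If the arguments of $g$ are independent signs, each taking both values with probability at least $\lambda$, then $\mathbb E\,g^4\le(9/\lambda)^2(\mathbb E\,g^2)^2$.
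- *Bounded independence* [14, Theorem 1.1]. For every $\beta>0$ there is a $t$, depending only on $\beta$, such that $\Pr[g\ge0]$ under any $t$-wise independent distribution is within $\beta$ of its value under the uniform distribution.

Let $\phi(s)$ be the vector of all $s_i$ and all $s_is_{i'}$ with $i<i'$. As the selection rule varies, the mean of $\phi$ at the selected vector ranges over a polytope. A linear functional is maximized over this polytope by always selecting the best candidate. By the separation theorem, it suffices to prove

$$\mathbb E\max_{\alpha\le M}g(Y_\alpha)\ge g(x)\tag{A1}$$

for every quadratic function $g$ with zero diagonal. Such a function is affine in each coordinate, so we may assume $x=\rho\sigma$ with $\sigma\in\{\pm1\}^w$.

Define $\psi(s)=\prod_i(1+\rho\sigma_is_i)$ and the product distribution $\mu(s)=2^{-w}\psi(s)$. Then $\mathbb E_\mu g=g(x)$. Constant functions satisfy Eq. (A1), so after shifting and scaling we may assume

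$$\mathbb E_\mu g=g(x)=0,\qquad\mathbb E_\mu g^2=1$$

Put $c=(1-\rho_0)/72$.

**(1) Probability of a positive value under $\mu$.** Hypercontractivity gives $\mathbb E_\mu g^4\le(4c)^{-2}$. By Hölder's inequality, $\mathbb E_\mu|g|\ge4c$, and hence $\mathbb E_\mu\max(g,0)\ge2c$. By the Cauchy–Schwarz inequality, this last mean is at most $c+\mu(g\ge c)^{1/2}$. Therefore $\mu(g\ge c)\ge c^2$.

**(2) Passage to the uniform distribution.** Under $\mu$, the variable $\ln\psi$ has mean $wC(\rho)\ln2\le A\ln2$. Its variance is

$$w(1-\rho^2)\operatorname{artanh}^2\rho\le w\rho^2\le2A$$

The first inequality is $u\le\sinh u$ with $\rho=\tanh u$, and the second follows from Eq. (6). By Chebyshev's inequality, $\psi\le2^A\exp(2\sqrt A/c)$ outside a set of $\mu$-probability at most $c^2/2$. Under the uniform distribution, it follows that

$$\Pr[g\ge c]\ge2\beta,\qquad\text{where }\beta=\frac{c^2}4\,2^{-A}\exp(-2\sqrt A/c)\tag{A2}$$

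**(3) Size of the negative values.** The uniform mean of $g^2$ equals $\mathbb E_\mu[g^2/\psi]$. Since $\mathbb E_\mu\psi^{-2}=(1-\rho^2)^{-w}$, the Cauchy–Schwarz inequality bounds it by

$$\frac1{4c}(1-\rho^2)^{-w/2}\le\frac1{4c}\exp\Big(\frac A{72c}\Big)\le Z^2,\qquad\text{where }Z=\frac{\exp(A/c)}c\tag{A3}$$

Here we used $-\ln(1-\rho^2)\le\rho^2/(1-\rho_0)$ and $w\rho^2\le2A$.

**(4) The best candidate.** Choose $t\ge4$ from the bounded independence theorem with error $\beta$. By Eq. (A2), $\Pr[g(Y_\alpha)\ge c]\ge\beta$ for each $\alpha$. Since $g^2$ has degree at most four, its mean at $Y_1$ equals its uniform mean. Equation (A3) then gives $\mathbb E|g(Y_1)|\le Z$.

The event that none of $Y_2,\dots,Y_M$ has $g\ge c$ is independent of $Y_1$, and has probability at most $\exp(-\beta(M-1))$. On this event the maximum is at least $g(Y_1)$. Otherwise it is at least $c$. Thus

$$\mathbb E\max_\alpha g(Y_\alpha)\ge c-(c+Z)\exp(-\beta(M-1))$$

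The right side is non-negative when $M\ge1+\beta^{-1}\ln(1+Z/c)$.

Let $m$ be the smallest integer for which $M=2^m$ meets this condition. By Eqs. (A2) and (A3), $m=A+O(\sqrt A)$, with a constant that depends only on $\rho_0$. Hence $m\le(1+\varepsilon)(A-1)$ for a sufficiently large $A$. ■

## Appendix B: Proof of Proposition 6

The values on the wires are represented by a polynomial over a finite field, and the polytope records distributions for its values at points and along curves. The approach follows [16, 17]. Its purpose is to make the errors of successive gates add rather than multiply.

**Polynomials and curves.** Let $p=kp'$ be the number of inputs. Number the wires so that the inputs come first and

$$x_t=1-x_{i(t)}x_{j(t)},\qquad i(t),j(t)<t,\qquad p<t\le W$$

The output is $x_W$. Set $i(W+1)=j(W+1)=W$.

Let $m=\lceil\log_2W\rceil$. Choose a prime $q$ between $4mW\ell^k+2$ and twice that number, and let $\mathbb F$ be the field with $q$ elements. Assign distinct points $e_t\in\{0,1\}^m\subseteq\mathbb F^m$ to the wires. Let $\chi_t$ be the multilinear polynomial that equals 1 at $e_t$ and 0 elsewhere on $\{0,1\}^m$. For an input $y=(\alpha_1,\dots,\alpha_k)$ with wire values $x_t(y)$, define

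$$P_t^y=\sum_{t'\le t}x_{t'}(y)\chi_{t'},\qquad p\le t\le W$$

Then $P_p^y=\sum_hH_{h,\alpha_h}$, where $H_{h,\alpha}$ is the contribution of the $h$th block of inputs when it carries the message $\alpha$.

For $p<t\le W+1$ and $u\in\mathbb F^m$, define the curve

$$\Gamma_{t,u}(\tau)=(1-\tau)e_{i(t)}+\tau e_{j(t)}+\tau(1-\tau)u$$

The univariate polynomial $P_{t-1}^y\circ\Gamma_{t,u}$ has degree at most $2m$. Its values at 0 and 1 are $x_{i(t)}(y)$ and $x_{j(t)}(y)$.

**The polytope.** In addition to $\pi_1,\dots,\pi_k$, introduce the following probability vectors as variables:

- $\kappa_\xi$ on $\mathbb F^k$, for each $\xi\in\mathbb F^m$;
- $\nu_{t,\xi}$ on $\mathbb F$, for $p\le t\le W$ and $\xi\in\mathbb F^m$;
- $\mu_{t,u}$ on the univariate polynomials of degree at most $2m$, for $p<t\le W+1$ and $u\in\mathbb F^m$.

Impose the constraints below for all values of the indices. In (B2) and (B3), $P$ has distribution $\mu_{t,u}$, $\tau$ is any element of $\mathbb F$, and $\xi=\Gamma_{t,u}(\tau)$.

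**(B1)** Under $\kappa_\xi$, the $h$th coordinate has the distribution of $H_{h,\alpha}(\xi)$ with $\alpha$ drawn from $\pi_h$. The sum of the coordinates has distribution $\nu_{p,\xi}$.

**(B2)** The value $P(\tau)$ has distribution $\nu_{t-1,\xi}$.

**(B3)** For $t\le W$, the value $P(\tau)+(1-P(0)P(1))\chi_t(\xi)$ has distribution $\nu_{t,\xi}$.

**(B4)** Each $\mu_{W+1,u}$ is supported on polynomials with $P(0)=1$.

All these constraints are linear equations in the probabilities. Their total size is polynomial in $2^{p'}q^{m+k}$, which gives the stated time bound. Let $\Pi$ be the projection of the feasible set onto $\pi$.

**Accepted inputs.** Let $y=(\alpha_1,\dots,\alpha_k)$ be accepted. Put the point masses of $\pi_h$, $\kappa_\xi$, $\nu_{t,\xi}$ and $\mu_{t,u}$ at $\alpha_h$, $(H_{h,\alpha_h}(\xi))_h$, $P_t^y(\xi)$ and $P_{t-1}^y\circ\Gamma_{t,u}$, respectively. Constraints (B1) to (B4) then hold.

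**Rejected inputs.** Fix any feasible solution and a rejected input $y$. With $\xi$ and $u$ uniform in $\mathbb F^m$, define

$$A_t=\mathbb E_\xi\,\nu_{t,\xi}\big(P_t^y(\xi)\big),\qquad B_t=\mathbb E_u\,\mu_{t,u}\big(P_{t-1}^y\circ\Gamma_{t,u}\big)$$

Draw $u$ uniformly, draw $P$ from $\mu_{t,u}$, and independently draw $\tau$ uniformly from $\mathbb F\setminus\{0,1\}$. The point $\Gamma_{t,u}(\tau)$ is then uniform. Two distinct polynomials of degree at most $2m$ agree at no more than $2m$ points, so (B2) gives

$$A_{t-1}\le B_t+\frac{2m}{q-2}$$

If $t\le W$ and $P=P_{t-1}^y\circ\Gamma_{t,u}$, the value in (B3) equals $P_t^y(\xi)$. Hence $B_t\le A_t$ for $t\le W$. Since $y$ is rejected, (B4) gives $B_{W+1}=0$. Combining these inequalities over at most $W$ steps yields

$$A_p\le\frac{2mW}{q-2}\le\frac1{2\ell^k}\tag{B5}$$

**Spread.** Suppose that every input is rejected, and let $\mathcal L_1,\dots,\mathcal L_k$ have size at most $\ell$. Draw $\xi$ uniformly, and then draw a vector from $\kappa_\xi$. By (B1) and the union bound, with probability at least

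$$1-\sum_h\pi_h(\mathcal A\setminus\mathcal L_h)$$

each coordinate $h$ equals $H_{h,\alpha}(\xi)$ for some $\alpha\in\mathcal L_h$. In that event, the sum of the coordinates equals $P_p^y(\xi)$ for some $y\in\mathcal L_1\times\dots\times\mathcal L_k$.

There are at most $\ell^k$ such inputs. By (B1) and Eq. (B5), the sum matches any one of them with probability at most $1/(2\ell^k)$. Therefore $1-\sum_h\pi_h(\mathcal A\setminus\mathcal L_h)\le1/2$, which is Eq. (13). ■
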